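\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\vep{\varepsilon}
\def\cG{\mathcal{G}}
\def\cP{\mathcal{P}}
\def\cL{\mathcal{L}}

\title{\bf Root-$n$ SIMEX Estimation in Parametric Modal Regression with Measurement Error, and a Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In parametric modal regression with normal measurement error and an extrapolation function of known form, the SIMEX estimator of Shi, Zhang, Yu and Song converges at the rate $n^{-2/7}$. A pooled SIMEX estimator is proposed here. Under the same extrapolation assumption and the same smoothness of the error density, it is $\sqrt n$-consistent and asymptotically normal, without asymptotic bias, when the regression function has a nondegenerate gradient along the extrapolation path. In general its rate is governed by an index $\kappa\ge0$ of the critical points. For an error density of smoothness $s>2$, the rate is $n^{-(s-1+\kappa)/(2s+1)}$ if $\kappa<3/2$, $(\log n/n)^{1/2}$ if $\kappa=3/2$, and $n^{-1/2}$ if $\kappa>3/2$. The estimator does not use $\kappa$. For every $\kappa>0$, a model is given in which this rate is minimax.
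\end{abstract}

\section{Introduction}

Modal regression describes the most likely value of a response given its predictors. Its standard estimator descends from the kernel mode of Parzen (1962). After the fixed-bandwidth proposal of Lee (1989), Kemp and Santos Silva (2012) and Yao and Li (2014) chose the coefficients that make a kernel estimate of the residual density at zero as large as possible. Convergence is slow. If the error density has three bounded derivatives the rate is $n^{-2/7}$, and this cannot be improved even for the mode of a single density (Romano, 1988).

Several methods allow for measurement error in the predictors. Zhou and Huang (2016) and Li and Huang (2019) use deconvolution kernels in nonparametric and linear modal regression. Under normal error and finite smoothness, deconvolution gives logarithmic rates. Liu and Huang (2022) specify the conditional law of the response parametrically. Shi, Zhang, Yu and Song (2019), called SZYS below, leave the error density unspecified and apply the simulation extrapolation (SIMEX) method of Cook and Stefanski (1994) to a nonlinear model. Like Carroll et al.\ (1996), they assume that the extrapolation function has a known parametric form. Their main result, Theorem 4, is a normal limit with norming $\sqrt{nh^3}$ and bias of order $h^2$. The best bandwidth, $h\asymp n^{-1/7}$, gives $n^{-2/7}$. We know of no faster rate in the literature for this model.

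We show that the extrapolation assumption supports a much faster rate. With three derivatives of the error density and $h=n^{-1/7}$, our estimator is $\sqrt n$-consistent for linear models with nonzero slope, for the exponential regression function used by SZYS, and for polynomials whose turning values move with the noise level. For arbitrary regression functions we bound the error in terms of one index $\kappa$. The value $\kappa=0$ is always admissible and returns the rate of SZYS, and $\kappa>3/2$ gives $n^{-1/2}$. Lower bounds show that the exponents, the threshold $3/2$ and the logarithm at the threshold are sharp. We retain the extrapolation assumption, and do not remove the bias that a wrong extrapolant would cause.

Some of the ingredients are known. Carroll, Maca and Ruppert (1999) observed that averaging over simulations lowers the order of the variance of a kernel regression estimator at a positive noise level. Ayub, Song and Shi (2022) and Song, Ayub and Shi (2021) average the objective function, rather than the estimates, over the added noise. Averages of kernel density estimators can be $\sqrt n$-consistent (Frees, 1994), and Schick and Wefelmeyer (2009, 2013) showed that for such estimators it matters whether a derivative vanishes. We measure the smoothness of images of Gaussian laws in the manner of Bogachev, Kosov and Zelenov (2018). What is new here is the pooling over noise levels inside the modal objective, the resulting rates, and the lower bounds.

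Section 2 defines the estimator and Section 3 states the results. Section 4 applies them to specific regression functions. The proofs are in the Appendix.

Dots denote derivatives with respect to a parameter, and $a^{\otimes2}=aa^T$. We write $f_h(t)=h^{-1}f(t/h)$ for a rescaled kernel, $\hat f$ for a Fourier transform, and $\|\nu\|_{TV}$ for the sum of the total variations of the components of a vector measure. The H\"older norm $\|\cdot\|_{C^s}$ bounds the derivatives up to order $r=\lceil s\rceil-1$ and the $(s-r)$-H\"older constant of the $r$-th derivative. Constants $C$ may change from line to line.

\section{Parametric EV Modal Regression Using Pooled SIMEX}

We observe independent copies $(Y_i,W_i)$, $i=1,\ldots,n$, of
\begin{equation}\label{model}
 Y=m(X,\theta_0)+\vep,\qquad W=X+U.
\end{equation}
Here $X\in\R^p$, $\theta_0\in\R^q$, and $U\sim N_p(0,\Sigma_u)$ is independent of $(X,\vep)$, with $\Sigma_u$ known and positive definite. Given $X=x$, the error has a density $g(\cdot|x)$ with unique mode $0$. For $\lambda\ge-1$ put
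\[
 Q_\lambda(\theta)=E\,g\big(m(X+\sqrt{1+\lambda}\,U,\theta)-m(X,\theta_0)\,\big|\,X\big),\qquad
 \theta(\lambda)=\operatorname*{argmax}_\theta Q_\lambda(\theta),
\]
where the expectation is over $(X,U)$. This is the extrapolation function of SZYS. Their assumption is that $\theta(\lambda)=G(\lambda,\Gamma_0)$ and $\theta_0=G(-1,\Gamma_0)$, with $G$ known and $\Gamma_0\in\cG\subset\R^d$ unknown.

Choose a distribution $P_L$ for the noise level, carried by a compact set $\Lambda\subset[0,\infty)$. It may be uniform on a grid or have a density. Let $K$ be a flat-top kernel (Politis and Romano, 1999): $\hat K$ is even and $C^\infty$, takes values in $[0,1]$, equals $1$ on $[-1,1]$, and vanishes outside $(-2,2)$. The procedure has three steps.

\medskip
\noindent{\bf Simulation:} For $i\le n$ and $b\le B$, draw $L_{ib}\sim P_L$ and $V_{ib}\sim N_p(0,\Sigma_u)$, independently of each other and of the data. Set $Z_{ib}=(W_i+\sqrt{L_{ib}}\,V_{ib},\,L_{ib})$.

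\medskip
\noindent{\bf Estimation:} For $z=(x,\lambda)$ write $M(z,\Gamma)=m(x,G(\lambda,\Gamma))$. Let $\hat\Gamma$ maximize over $\cG$ the function
\[
 \mathbb Q_n(\Gamma)=\frac1{nB}\sum_{i=1}^n\sum_{b=1}^BK_h\big(M(Z_{ib},\Gamma)-Y_i\big).
\]

\noindent{\bf Extrapolation:} Put $\hat\theta=G(-1,\hat\Gamma)$.

\medskip
Thus one maximization replaces the separate maximizations for each $b$ and $\lambda$. Let $Z=(W+\sqrt L\,V,L)$ denote a generic $Z_{ib}$. The population version of $\mathbb Q_n$ is
\[
 \mathbb Q(\Gamma)=E\,g\big(M(Z,\Gamma)-m(X,\theta_0)\,\big|\,X\big)=\int Q_\lambda(G(\lambda,\Gamma))\,P_L(d\lambda).
\]
It is maximized at $\Gamma_0$, because the integrand is maximized there for each $\lambda$.

\section{Asymptotic Results of the Pooled SIMEX Estimator}

Write $M_0(z)=M(z,\Gamma_0)=m(x,\theta(\lambda))$ and $\dot M_0(z)=\dot M(z,\Gamma_0)$. For $w\in\R^p$ define an $\R^d$-valued measure on the line by
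\[
 \nu_w(I)=E\big[\dot M_0(Z)\,1\{M_0(Z)\in I\}\,\big|\,W=w\big].
\]
It is determined by $m,G,\Gamma_0,P_L$ and $\Sigma_u$. In the following conditions $c_0$ and $C_0$ are positive constants.

\begin{itemize}
\item[] {\bf C1.} $\cG$ is compact and convex, and $G(-1,\cdot)$ is continuously differentiable. The partial derivatives of $M(z,\cdot)$ of orders $1,2,3$ are continuous and bounded on $\cG$ by $D(z)\ge1$, with $ED(Z)^5\le C_0$.
\item[] {\bf C2.} For some $s>2$, $\sup_x\|g(\cdot|x)\|_{C^s}\le C_0$.
\item[] {\bf C3.} $\theta(\lambda)=G(\lambda,\Gamma_0)$ on $\Lambda$, and $\theta_0=G(-1,\Gamma_0)$. The ball of radius $c_0$ about $\Gamma_0$ lies in $\cG$, and $\mathbb Q(\Gamma_0)-\mathbb Q(\Gamma)\ge c_0\|\Gamma-\Gamma_0\|^2$ on $\cG$.
\item[] {\bf C4.} $h=n^{-\alpha}$ with $0<\alpha<1/5$, and $Bh^3\to\infty$.
\item[] {\bf C5.} There are $\kappa\ge0$ and a function $R$ with $ER(W)^2\le C_0$ such that, for almost every $w$,
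\[
 \|\nu_w\|_{TV}\le R(w),\qquad \|\nu_w-K_t*\nu_w\|_{TV}\le R(w)\,t^\kappa\quad(0<t\le1).
\]
\end{itemize}

SZYS assume C2 with $s=3$. The inequality in C3 is an identification condition. By compactness, it holds for some $c_0$ whenever $\Gamma_0$ is the unique, interior maximizer of $\mathbb Q$ and $J=-\ddot{\mathbb Q}(\Gamma_0)$ is nonsingular. For smooth $G$ we have $J=-\int\dot G^T\ddot Q_\lambda(\theta(\lambda))\dot G\,dP_L$. So $J$ is nonsingular when each $\ddot Q_\lambda(\theta(\lambda))$ is negative definite and $\int\dot G^T\dot G\,dP_L$ is nonsingular, which are the rank conditions of SZYS. They do not state the compactness and the moment bound in C1, and they keep $B$ fixed.

Condition C5 with $\kappa=0$ follows from C1, after enlarging $C_0$, so it excludes no model. For $\kappa>0$ it says that $\nu_w$ has a density in the Nikol'skii--Besov space $B^\kappa_{1,\infty}$. Define
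\[
 v_h=\begin{cases}h^{2\kappa-3},&\kappa<3/2,\\ \log(1/h),&\kappa=3/2,\\ 1,&\kappa>3/2,\end{cases}
 \qquad
 r_n=\begin{cases}n^{-(s-1+\kappa)/(2s+1)},&\kappa<3/2,\\ (\log n/n)^{1/2},&\kappa=3/2,\\ n^{-1/2},&\kappa>3/2.\end{cases}
\]
The first theorem shows that $\kappa$ reduces both the bias and the variance of the score.

\begin{thm}\label{t1}
Under C1--C5,
\[
 \|E\dot{\mathbb Q}_n(\Gamma_0)\|\le Ch^{s-1+\kappa},\qquad
 E\|\dot{\mathbb Q}_n(\Gamma_0)-E\dot{\mathbb Q}_n(\Gamma_0)\|^2\le\frac Cn\Big(v_h+\frac1{Bh^3}\Big).
\]
\end{thm}

The term $(nBh^3)^{-1}$ is simulation noise. If $\kappa>0$ and $B$ is held fixed it dominates, and it has the order of the variance found by SZYS. This is consistent with their finding that estimates at different noise levels are asymptotically independent. At $\lambda=0$ all pseudo-samples coincide and averaging gains nothing, so in applications we keep $\Lambda$ away from $0$.

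Let $A=\dot G(-1,\Gamma_0)J^{-1}$. The next theorem gives the rate.

\begin{thm}\label{t2}
Under C1--C5, $\hat\theta-\theta_0=(A+o_p(1))\,\dot{\mathbb Q}_n(\Gamma_0)$. If $\alpha=1/(2s+1)$, then
\[
 \hat\theta-\theta_0=O_p(r_n).
\]
For given $m,G,\cG$ and $P_L$, this is uniform over all models that satisfy the conditions with the same $s,\kappa,c_0,C_0$.
\end{thm}

We now state the main result, which replaces Theorem 4 of SZYS. Put
\[
 \xi_i(\Gamma)=\frac1B\sum_{b=1}^BK_h'\big(M(Z_{ib},\Gamma)-Y_i\big)\dot M(Z_{ib},\Gamma),
 \qquad\text{so that}\qquad \dot{\mathbb Q}_n=\frac1n\sum_{i=1}^n\xi_i .
\]

\begin{thm}\label{t3}
Assume C1--C5.

\noindent{\rm(a)} Let $\kappa>3/2$ and $2\alpha(s-1+\kappa)>1$; the choice $\alpha=1/(2s+1)$ always qualifies. Then $\nu_w$ has a density with a square integrable derivative, denoted by $-\psi(\cdot,w)$, and
\[
 \sqrt n\,(\hat\theta-\theta_0)\Longrightarrow N(0,A\Omega A^T),\qquad \Omega=E\,\psi(Y,W)^{\otimes2}.
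\]
The matrices $A$ and $\Omega$ are estimated consistently by $-\dot G(-1,\hat\Gamma)\ddot{\mathbb Q}_n(\hat\Gamma)^{-1}$ and $n^{-1}\sum_i\xi_i(\hat\Gamma)^{\otimes2}$.

\noindent{\rm(b)} Let $\kappa\le3/2$ and $\alpha\ge1/(2s+1)$. The matrices $v_h^{-1}\mathrm{Cov}\,\xi_1(\Gamma_0)$ are bounded, and along any subsequence on which they converge to a limit $\Omega$,
\[
 \sqrt{n/v_h}\,(\hat\theta-\theta_0-b_n)\Longrightarrow N(0,A\Omega A^T),\qquad b_n=A\,E\dot{\mathbb Q}_n(\Gamma_0)=O(h^{s-1+\kappa}).
\]
\end{thm}

To use these results one has to find $\kappa$. It can be read from the size of the set on which the gradient of $M_0$ is small. Let $\Lambda\subset(0,\infty)$, and consider two designs.
\begin{itemize}
\item[(D1)] $P_L$ is arbitrary, $\nabla$ is the gradient in $x$, and $\bar P=P_L$.
\item[(D2)] $\Lambda$ is an interval, $P_L$ has a density that is $C^\infty$ on $\R$, $\nabla$ is the gradient in $(x,\lambda)$, and $\bar P$ is Lebesgue measure on $\Lambda$.
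\end{itemize}
Let $\tau(x)$ be either $2+\|x\|$ or $\exp(1+\|x\|)$.

\begin{thm}\label{t4}
Take design (D1) or (D2), and let $\tau(X)$ have moments of all orders. Suppose that $M_0$ and $\dot M_0$ are $C^\infty$ in the variables of $\nabla$, and that they and each of these derivatives are bounded on $\R^p\times\Lambda$ by some power of $\tau(x)$. If for some $N$ and $C$
\begin{equation}\label{sub}
 \iint\tau(x)^{-N}\,1\{\|\nabla M_0(x,\lambda)\|\le t\}\,dx\,\bar P(d\lambda)\le Ct^{2\kappa}\qquad(t>0),
\end{equation}
then C5 holds with this $\kappa$ and some $C_0$. In particular, if $\|\nabla M_0\|\ge\tau^{-C}$ for some $C$, then C5 holds for every $\kappa$.
\end{thm}

Under (D2) a critical point in $x$ therefore does no harm, provided that the critical value moves with $\lambda$. This is the reason for pooling over a continuum of noise levels.

The last theorem shows that $r_n$ cannot be improved. For $\kappa>0$ let $\rho$ be the probability density on $(-1,1)$ proportional to $(1-y^2)^{\kappa-1}$. Let $\mu_\kappa$ be the even, continuous, $2\pi$-periodic function whose value at $x\in(0,\pi)$ is the $(x/\pi)$-quantile of $\rho$. For example, $\mu_{1/2}(x)=-\cos x$. The function $\mu_\kappa$ is continuously differentiable if $\kappa<1$, and has corners or cusps at the multiples of $\pi$ otherwise. Take $p=q=1$ and
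\begin{equation}\label{hard}
 m(x,\theta)=\theta+\mu_\kappa(x),\qquad G(\lambda,\Gamma)=\sum_{j=1}^d\Gamma_j\lambda^{j-1}.
\end{equation}
Let $P_L$ have at least $d$ support points in $\Lambda\subset(0,\infty)$, and let $\cG$ be a closed ball about $0$ such that $|G|\le1$ on $\Lambda\times\cG$. Denote by $\cP$ the class of models \eqref{model} that satisfy C2 and C3 and in which $G(\lambda,\Gamma_0)$ is the unique maximizer of $Q_\lambda$ for \emph{every} $\lambda\ge-1$.

\begin{thm}\label{t5}
Let $\kappa>0$ and $s>2$, let $C_0$ be large enough and $c_0$ small enough. Then C1 and C5 hold throughout $\cP$, and there is $c>0$ such that for all large $n$
\[
 \inf_{\tilde\theta}\ \sup_{P\in\cP}P\big(|\tilde\theta-\theta_0|\ge c\,r_n\big)\ge\frac14 .
\]
The infimum is over all estimators, including those that observe $X_1,\ldots,X_n$. Hence $r_n$ is the minimax rate over $\cP$, and $\hat\theta$ attains it.
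\end{thm}

Theorem \ref{t5} concerns the worst case for a given $\kappa$. It does not say that $r_n$ is optimal for each individual regression function.

It may seem odd that the error-free rate $n^{-2/7}$ can be beaten with contaminated data. The reason is that the extrapolation assumption restricts the distribution: it ties $\theta_0$ to the smoother functionals $\theta(\lambda)$, $\lambda>0$. If $G$ is misspecified but the second sentence of C3 holds at the maximizer $\Gamma_0$ of $\mathbb Q$, the same proofs give Theorems \ref{t1}--\ref{t3} with $\hat\theta$ centered at $G(-1,\Gamma_0)$.

\section{Examples}

In this section C1--C4 hold with $s=3$ and $h=n^{-1/7}$, so $B/n^{3/7}\to\infty$. We also assume that $\Lambda\subset(0,\infty)$, that $G$ is $C^\infty$, and that $X$ has all exponential moments. Each rate below is to be compared with $n^{-2/7}$.

\medskip
\noindent{\bf Linear and exponential models.} Let $m=\theta_1+\theta_2^Tx$ with $\theta_2(\lambda)\ne0$ on $\Lambda$, or let $m=\theta_1\exp(\theta_2x)$ with $\theta_1(\lambda)\theta_2(\lambda)\ne0$ on $\Lambda$. The last statement of Theorem \ref{t4} applies under (D1), so Theorem \ref{t3}(a) gives a $\sqrt n$ limit. As $\kappa$ is arbitrary, any $\alpha\in(0,1/5)$ would also do, and $B$ can then be an arbitrarily small power of $n$. The same applies to $m=\theta x$ with $\theta_0\neq 0$ and independent centered normal $X$ and $\vep$. There SZYS show that the extrapolant $\Gamma_1/(\Gamma_2+\lambda)$ is exact.

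\medskip
\noindent{\bf Polynomials in one variable.} Suppose that the leading coefficient of the nonconstant polynomial $m(\cdot,\theta(\lambda))$ does not vanish on $\Lambda$, and that $\partial_\lambda M_0\ne0$ wherever $\partial_xM_0=0$. The gradient in $(x,\lambda)$ is then bounded away from zero, and design (D2) gives a $\sqrt n$ limit. For a parabola, the condition is that the height of the vertex has nonzero derivative in $\lambda$.

\medskip
\noindent{\bf Quadratic surfaces.} Let $m(\cdot,\theta(\lambda))$ be quadratic on $\R^p$, with nonsingular Hessian for $\lambda\in\Lambda$. Under (D1) the sets in \eqref{sub} are, for each $\lambda$, ellipsoids of volume $O(t^p)$. So $\kappa=p/2$, whether or not the vertex moves. The rate is $n^{-5/14}$ for $p=1$, $n^{-3/7}$ for $p=2$, $(\log n/n)^{1/2}$ for $p=3$, and $n^{-1/2}$ for $p\ge4$.

\medskip
\noindent{\bf General polynomials.} The inequality of Carbery and Wright (2001) states that $\sigma(|f|\le t)\le Ck\,(t/\int|f|\,d\sigma)^{1/k}$ for every log-concave probability measure $\sigma$ and every nonzero polynomial $f$ of degree at most $k$. Let $m(\cdot,\theta(\lambda))$ be nonconstant and of degree at most $k\ge2$ for each $\lambda\in\Lambda$. Apply the inequality, with $d\sigma\propto e^{-\|x\|}dx$, to the partial derivative in $x$ of largest $L^1(\sigma)$ norm. This gives \eqref{sub} with $\kappa=1/(2k-2)$, so the rate is always polynomially faster than $n^{-2/7}$.

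\medskip
\noindent{\bf A harmonic model.} For $m=\theta-\cos x$ with a polynomial extrapolant, Theorem \ref{t5} shows that the minimax rate is exactly $n^{-5/14}$. Some condition on critical points is thus needed for $\sqrt n$ estimation, even when $m$ is analytic.

\section{Appendix}

The kernel $K$ is an even Schwartz function. It integrates to one and its other moments vanish. Taylor's formula and C2 therefore give
\begin{equation}\label{k1}
 \sup_x\|g^{(j)}(\cdot|x)-K_h*g^{(j)}(\cdot|x)\|_\infty\le Ch^{s-j},\qquad j=0,1,2.
\end{equation}
The integral form of the remainder gives, for each integer $r\ge1$, an integrable function $K^{[r]}$ such that
\begin{equation}\label{k2}
 F-K_h*F=h^rK^{[r]}_h*F^{(r)},\qquad F\in C_c^\infty(\R).
\end{equation}
Taking Fourier transforms shows that $K_h*K_{2h}=K_{2h}$. The conditional density of $Y$ given $(X,U,L,V)$ is at most $C_0$, and hence so are its conditional densities given $W$ and given $Z$. We fix a $C^\infty$ function $\zeta:\R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$.

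\begin{proof}[The proof of Theorem \ref{t1}]
Put $F_X(y)=g'(y-m(X,\theta_0)|X)$. The law of $Z$ given $(X,W,\vep)$ depends only on $W$. Differentiation under the expectation is allowed by C1 and C2, and yields
\[
 0=\dot{\mathbb Q}(\Gamma_0)=E\int F_X\,d\nu_W,\qquad E\dot{\mathbb Q}_n(\Gamma_0)=E\int K_h*F_X\,d\nu_W .
\]
Since $K$ is even and $K_{2h}*(\nu_w-K_h*\nu_w)=0$, subtraction gives
\[
 E\dot{\mathbb Q}_n(\Gamma_0)=-E\int(F_X-K_{2h}*F_X)\,d(\nu_W-K_h*\nu_W).
\]
By \eqref{k1} and C5 this is $O(h^{s-1}h^\kappa)$.

For the variance write $\xi=\xi_1(\Gamma_0)$ and
\[
 \psi^h(y,w)=E[\xi\,|\,Y_1=y,W_1=w]=\int K_h'(t-y)\,\nu_w(dt)=-(K_h*\nu_w)'(y).
\]
Given $(Y_1,W_1)$, the $B$ terms of $\xi$ are independent and identically distributed. Thus
\begin{equation}\label{mc}
 E\|\xi-\psi^h(Y_1,W_1)\|^2\le\frac CB\,E\big[K_h'(M_0(Z)-Y)^2D(Z)^2\big]\le\frac C{Bh^3}.
\end{equation}
For $|t|\ge2$, apply C5 at scale $2/|t|$ and use $\hat K(\pm2)=0$. Together with the first bound in C5 this gives
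\begin{equation}\label{four}
 \|\hat\nu_w(t)\|\le CR(w)(1+|t|)^{-\kappa},\qquad t\in\R.
\end{equation}
By the bound on the density of $Y$ and Plancherel's identity,
\begin{equation}\label{var}
 E\big[\|\psi^h(Y,W)\|^2\,\big|\,W\big]\le CR(W)^2\int_{|t|\le2/h}t^2(1+|t|)^{-2\kappa}dt\le CR(W)^2v_h .
\end{equation}
The $\xi_i(\Gamma_0)$ are independent, so \eqref{mc} and \eqref{var} prove the second assertion.
\end{proof}

\begin{proof}[The proof of Theorem \ref{t2}]
We first show that
\begin{equation}\label{unif}
 \sup_\cG|\mathbb Q_n-\mathbb Q|+\sup_\cG\|\ddot{\mathbb Q}_n-\ddot{\mathbb Q}\|=o_p(1).
\end{equation}
The function $E\mathbb Q_n$ is obtained from $\mathbb Q$ by replacing $g$ with $K_h*g$. By \eqref{k1} and C1, $E\mathbb Q_n\to\mathbb Q$ and $E\ddot{\mathbb Q}_n\to\ddot{\mathbb Q}$ uniformly. Let $\ell(\Gamma)=K_h(M(Z,\Gamma)-Y)$, and let $f$ be $\ell$ or an entry of $\ddot\ell$. Uniformly in $\Gamma$,
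\[
 |f|\le Ch^{-3}D(Z)^2,\qquad Ef^2\le Ch^{-5},\qquad \|\dot f\|\le Ch^{-4}D(Z)^3 .
\]
The terms with $D(Z_{ib})>n^{1/5}$ contribute at most $Ch^{-3}n^{-3/5}ED(Z)^5=o(1)$ to the expected supremum of the centered average. Replacing $\cG$ by a $1/n$-net of $O(n^d)$ points costs at most $Ch^{-4}/n=o(1)$ in expectation. At a net point, average the remaining terms over $b$. This leaves $n$ independent variables, bounded by $Cn^{3\alpha+2/5}$ and with variance at most $Cn^{5\alpha}$. By Bernstein's inequality, their mean deviates from its expectation by more than $\epsilon\in(0,1)$ with probability at most
\[
 2\exp\big\{-c\,\epsilon^2n/(n^{5\alpha}+n^{3\alpha+2/5})\big\}.
\]
As $\alpha<1/5$, a union bound proves \eqref{unif}.

By \eqref{unif} and C3, $\hat\Gamma\to\Gamma_0$ in probability. So $\dot{\mathbb Q}_n(\hat\Gamma)=0$ with probability tending to one, and then
\[
 0=\dot{\mathbb Q}_n(\Gamma_0)+\Big[\int_0^1\ddot{\mathbb Q}_n\big(\Gamma_0+t(\hat\Gamma-\Gamma_0)\big)dt\Big](\hat\Gamma-\Gamma_0).
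\]
By C1 and C2, $\ddot{\mathbb Q}$ is H\"older continuous. The bracket is therefore $-J+o_p(1)$, and $J\ge2c_0I$ by C3. Hence $\hat\Gamma-\Gamma_0=(J^{-1}+o_p(1))\dot{\mathbb Q}_n(\Gamma_0)$, and differentiability of $G(-1,\cdot)$ gives the expansion of $\hat\theta$.

If $\alpha=1/(2s+1)$, then $h^{s-1+\kappa}=n^{-1/2}h^{\kappa-3/2}\le C\sqrt{v_h/n}\asymp r_n$, and Theorem \ref{t1} gives the rate. All the bounds used depend only on the listed quantities, which proves uniformity.
\end{proof}

\begin{proof}[The proof of Theorem \ref{t3}]
(a) For $\kappa>3/2$, \eqref{four} shows that $(1+|t|)\hat\nu_w(t)$ is square integrable. So $\psi$ exists. As in \eqref{var}, $E\|\psi(Y,W)\|^2<\infty$ and
\[
 E\|\psi^h(Y,W)-\psi(Y,W)\|^2\le C\int_{|t|\ge1/h}|t|^{2-2\kappa}dt\to0 .
\]
With \eqref{mc} this gives
\begin{equation}\label{l2}
 E\|\xi_1(\Gamma_0)-\psi(Y_1,W_1)\|^2\to0 .
\end{equation}
By Theorem \ref{t1} and the condition on $\alpha$, $\sqrt n\,E\xi_1(\Gamma_0)\to0$. In particular $E\psi(Y,W)=0$, and
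\[
 \sqrt n\,\dot{\mathbb Q}_n(\Gamma_0)=n^{-1/2}\sum_{i=1}^n\psi(Y_i,W_i)+o_p(1).
\]
The central limit theorem and Theorem \ref{t2} give the limit law, and also $\hat\Gamma-\Gamma_0=O_p(n^{-1/2})$.

The estimator of $A$ is consistent by \eqref{unif}. For $\Omega$, fix $T$ and let $\mathcal B$ be the ball of radius $Tn^{-1/2}$ about $\Gamma_0$. On $\mathcal B$ we have $|M(Z,\Gamma)-M_0(Z)|\le CTD(Z)h$. Also $|K_h'(t)|+|K_h''(t)|\le Ch^{-3}(1+|t|/h)^{-1}$. Integrating first over $Y$ given $Z$, we get
\[
 E\sup_{\mathcal B}\|\ddot\ell\|^2\le Ch^{-6}E\big[D(Z)^4(h+TD(Z)h)\big]\le C_Th^{-5}.
\]
Hence $E\sup_{\mathcal B}\|\xi_1(\Gamma)-\xi_1(\Gamma_0)\|^2\le C_T/(nh^5)\to0$. With \eqref{l2} it follows that $n^{-1}\sum_i\|\xi_i(\hat\Gamma)-\psi(Y_i,W_i)\|^2=o_p(1)$. The Cauchy--Schwarz inequality and the law of large numbers finish the argument.

(b) Boundedness follows from \eqref{mc} and \eqref{var}. By \eqref{mc} we may replace $\xi_i(\Gamma_0)$ with $\psi^h(Y_i,W_i)$, whose mean tends to zero. Fourier inversion and \eqref{four} give $\|\psi^h(y,w)\|\le CR(w)h^{\kappa-2}$. Since $v_h\ge h^{2\kappa-3}$ for large $n$, \eqref{var} yields, for each $\epsilon>0$,
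\[
 v_h^{-1}E\big[\|\psi^h\|^21\{\|\psi^h\|>\epsilon\sqrt{nv_h}\}\big]\le CE\big[R(W)^21\{CR(W)>\epsilon\sqrt{nh}\}\big]\to0 .
\]
This is Lindeberg's condition, so $\sqrt{n/v_h}\,\{\dot{\mathbb Q}_n(\Gamma_0)-E\dot{\mathbb Q}_n(\Gamma_0)\}\Longrightarrow N(0,\Omega)$ along the subsequence. For $\alpha\ge1/(2s+1)$ the sequence $\sqrt{n/v_h}\,E\dot{\mathbb Q}_n(\Gamma_0)$ is bounded. The claim now follows from Theorem \ref{t2}.
\end{proof}

\begin{proof}[The proof of Theorem \ref{t4}]
The method is the usual integration by parts away from the critical set. A component of $\int F\,d\nu_w$ has the form $\iint F(M_0)\,\varphi\,dx\,\bar P(d\lambda)$. Here $\varphi$ is the product of a component of $\dot M_0$, the $N_p(w,\lambda\Sigma_u)$ density and, under (D2), the density of $P_L$. We have $\tau(x)\le\tau(w)\tau(x-w)$, and $\lambda$ stays in a compact subset of $(0,\infty)$. So for every $N'$, every derivative of $\varphi$, including $\varphi$ itself, is bounded by $\tau(w)^C\tau(x)^{-N'}$ for some $C$. In particular $\|\nu_w\|_{TV}\le\tau(w)^C$.

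Fix an integer $r>\kappa$, a scale $t\in(0,1]$ and $F\in C_c^\infty(\R)$ with $|F|\le1$. By \eqref{k2}, $F-K_t*F=F_r^{(r)}$ for a smooth $F_r$ with $|F_r|\le Ct^r$. Also $|F_r^{(r)}|\le C$. Let $\gamma=\|\nabla M_0\|$ and $\chi=\zeta(\gamma^2/t)$. By \eqref{sub},
\[
 \Big|\iint F_r^{(r)}(M_0)(1-\chi)\varphi\,dx\,d\bar P\Big|\le\tau(w)^Ct^\kappa .
\]
On $\{\gamma>0\}$ put $e=\nabla M_0/\gamma^2$, so that $F_r^{(r)}(M_0)=(e\cdot\nabla)^r[F_r(M_0)]$. Put $\mathcal Tf=-\nabla\cdot(fe)$. Integrating by parts $r$ times gives
\[
 \iint F_r^{(r)}(M_0)\,\chi\varphi\,dx\,d\bar P=\iint F_r(M_0)\,\mathcal T^r(\chi\varphi)\,dx\,d\bar P .
\]
There are no boundary terms, because $\varphi$ decays rapidly in $x$ and, under (D2), vanishes to all orders at the ends of $\Lambda$.

Since $\gamma\le\tau^C$, derivatives of order $j$ of $e$ and of $\chi$ are bounded by $\tau^C\gamma^{-1-j}$ and $\tau^C\gamma^{-j}$, respectively. By Leibniz's rule,
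\[
 |\mathcal T^r(\chi\varphi)|\le\tau(w)^C\tau(x)^{-N}\gamma^{-2r}1\{\gamma^2\ge t\}.
\]
Split the domain into the sets $\{2^jt\le\gamma^2<2^{j+1}t\}$, $j\ge0$, and use \eqref{sub}. The last integral is at most
\[
 \tau(w)^C\sum_{j\ge0}2^{-jr}(2^{j+1}t)^\kappa\le\tau(w)^Ct^\kappa .
\]
Taking the supremum over $F$ proves C5 with $R=\tau^C$. Finally $ER(W)^2<\infty$, since $\tau(W)\le\tau(X)\tau(U)$.

If $\gamma\ge\tau^{-C}$, then $1\{\gamma\le t\}\le t^{2\kappa}\tau^{2\kappa C}$, and \eqref{sub} holds for large $N$.
\end{proof}

\begin{proof}[The proof of Theorem \ref{t5}]
Write $\mu=\mu_\kappa$ and $u(y)=1-y^2$. In this proof $z$ is a real variable that stands for $\mu(x)$. We use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). The difficulty is that the alternative must move the conditional mode at every $x$ and the maximizer of $Q_\lambda$ at every $\lambda$ by exactly the same amount.

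\medskip
\noindent{\it Step 1: conditions C1 and C5.} Condition C1 is clear, as $\dot M=\dot G(\lambda)$ is bounded. The measure $\nu_w$ is a mixture over $\lambda$, with bounded weights, of translates of the law of $\mu(w+\sqrt\lambda V)$. This law has density
\[
 f(y)=\pi\rho(y)\{\phi(\pi F_\rho(y))+\phi(-\pi F_\rho(y))\},\qquad |y|<1,
\]
where $F_\rho$ is the distribution function of $\rho$ and $\phi$ is the $2\pi$-periodization of the $N(w,\lambda\Sigma_u)$ density. Each derivative of $\phi$ is bounded uniformly in $w$ and $\lambda\in\Lambda$. Therefore $|f^{(j)}|\le C_ju^{\kappa-1-j}$. A smooth dyadic partition of unity in $u$ gives $f=\sum_{l\ge0}f_{[l]}$ with $f_{[l]}\in C_c^\infty$ and $\|f_{[l]}^{(j)}\|_1\le C_j2^{-l(\kappa-j)}$. By \eqref{k2} with $r>\kappa$,
\[
 \|f-K_t*f\|_1\le C\sum_{l\ge0}2^{-l\kappa}\min\{1,(2^lt)^r\}\le Ct^\kappa .
\]
So C5 holds with a constant $R$, and Theorem \ref{t2} applies uniformly on $\cP$.

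\medskip
\noindent{\it Step 2: members of $\cP$.} From now on $X$ is uniform on $(-\pi,\pi)$, and $X_\lambda=X+\sqrt{1+\lambda}\,U$. Modulo $2\pi$, $X_\lambda$ is uniform too, so $\mu(X)$ and $\mu(X_\lambda)$ both have density $\rho$. Fix a positive, even, $C^\infty$ density $g_0$ that is nonincreasing on $[0,\infty)$, has Gaussian tails, and satisfies
\[
 g_0(t)=g_0(0)-\beta t^2/2\quad(|t|\le5)
\]
for some $\beta>0$. We claim that a model with small $|\theta_0|$ belongs to $\cP$ if it satisfies C2 and
\begin{itemize}
\item[(i)] for every $x$: $g'(0|x)=0$, $g''(\cdot|x)\le-\beta/2$ on $[-4,4]$, and $t\,g'(t|x)\le0$ for $|t|\ge3$;
\item[(ii)] $\dot Q_\lambda(\theta_0)=0$ for every $\lambda\ge-1$.
\end{itemize}
Indeed, by (i) each $g(\cdot|x)$ is unimodal with unique mode $0$. Since $|\mu(X_\lambda)-\mu(X)|\le2$, we have $\ddot Q_\lambda\le-\beta/2$ on $[\theta_0-2,\theta_0+2]$, and $Q_\lambda$ does not increase as $\theta$ moves away from this interval. By (ii), $\theta_0$ is the unique maximizer for every $\lambda$, so $\Gamma_0=(\theta_0,0,\ldots,0)^T$. Moreover
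\[
 \mathbb Q(\Gamma_0)-\mathbb Q(\Gamma)\ge\frac\beta4\int\{G(\lambda,\Gamma)-\theta_0\}^2P_L(d\lambda)\ge c_0\|\Gamma-\Gamma_0\|^2 ,
\]
because $P_L$ has at least $d$ support points. This proves the claim.

Let $P_\theta$ be the model with $\theta_0=\theta$ and $g(\cdot|x)=g_0$. It satisfies (i), and also (ii), since $\dot Q_\lambda(\theta_0)=-\beta E[\mu(X_\lambda)-\mu(X)]=0$.

Let $\eta\in(0,1]$. Constants below do not depend on $\eta$ or $n$. It suffices to find two members of $\cP$ whose values of $\theta_0$ differ by at least $c\eta r_n$ and whose laws of $(X,Y)$ have squared Hellinger distance at most $C\eta^2/n$. For small $\eta$ the laws of the two samples are then within $1/2$ in total variation, and the two-point bound gives the theorem. If $\kappa>3/2$, take $P_0$ and $P_{\eta/\sqrt n}$, and use that $g_0$ has finite Fisher information. From now on $\kappa\le3/2$ and $n$ is large.

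\medskip
\noindent{\it Step 3: the size of the shift.} Put
\[
 h=n^{-1/(2s+1)},\qquad e_n=\frac{\eta}{\sqrt{nv_h}},\qquad \gamma_n=e_nh^{\kappa-3}.
\]
Since $v_h\ge h^{2\kappa-3}$, we have $\gamma_n\le\eta h^{s-1}$. Define the even function
\[
 S(y)=\zeta\Big(\frac{u(y)}{8h}\Big)\big\{\beta\delta-e_nu(y)^{\kappa-3}\big\},
\]
taken to be zero where $u\le8h$, and choose $\delta$ so that $\int S\rho=0$. As $\int\zeta(u/8h)\rho\to1$ and $\int\zeta(u/8h)u^{2\kappa-4}\asymp v_h$,
\[
 \delta\asymp e_nv_h\asymp\eta r_n,\qquad \delta\le C\gamma_n,\qquad |S^{(j)}|\le C_j\gamma_nu^{-j}\ \text{ on }(-1,1).
\]
Let $a(z)=-\frac12\rho(z)\int_{-1}^zS\rho$. Because $\int S\rho=0$, the integral may be taken from the nearer endpoint. Hence $a=0$ where $u\le8h$, and
\begin{equation}\label{ab}
 |a^{(j)}|\le C_j\gamma_nu^{2\kappa-1-j}.
\end{equation}

\medskip
\noindent{\it Step 4: a correction that does not affect $\dot Q_\lambda(0)$.} We construct a smooth function $k(z,y)$, supported in $\{u(z)\ge8h,\ |y-z|\le h\}$, such that
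\begin{gather}
 E\,k(\mu(X),\mu(X_\lambda))=0\ \ (\lambda\ge-1),\qquad k(z,z)=S(z),\label{ka}\\
 \int k(z,y)\,dy=0,\qquad |\partial_y^jk|\le C_j\gamma_nh^{-j}.\label{kb}
\end{gather}
On the stated support $|y|<1$ and $3/4\le u(y)/u(z)\le5/4$. Take $\chi\in C_c^\infty(-1,1)$ that equals $t^2/2$ near $0$ and is orthogonal to all polynomials of degree at most three. Put $\omega=\rho^{-2}$ and $\cL=\omega\,\partial^2+\frac12\omega'\partial$, and define
\[
 H(z,y)=a(z)h^2\,\partial_y\Big[\Big(\frac{u(y)}{u(z)}\Big)^{1+2\kappa}\chi\Big(\frac{y-z}h\Big)\Big],\qquad k=(\cL_z-\cL_y)H .
\]

On $(0,\pi)$ we have $\mu'=1/(\pi\rho(\mu))$. Consequently $(\cL f)\circ\mu=\pi^2(f\circ\mu)''$ away from the multiples of $\pi$. The function $\tilde H(x,w)=H(\mu(x),\mu(w))$ vanishes when $x$ or $w$ is near such a multiple. It is therefore smooth and periodic, and
\begin{equation}\label{wave}
 k(\mu(x),\mu(x+t))=\pi^2\frac d{dx}\big[\{(\partial_x-\partial_w)\tilde H\}(x,x+t)\big]\qquad(t\in\R).
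\end{equation}
For each $t$ the right side integrates to zero over a period. Conditioning on $U$ gives the first part of \eqref{ka}. Near the diagonal, $H=a(z)(y-z)+O((y-z)^2)$. So for $x\in(0,\pi)$,
\[
 \{(\partial_x-\partial_w)\tilde H\}(x,x)=-2a(\mu(x))\mu'(x)=\frac1\pi\int_{-1}^{\mu(x)}S\rho .
\]
Now \eqref{wave} with $t=0$ gives $k(z,z)=S(z)$.

Since $\int H\,dy=0$ for every $z$, integration by parts gives
\[
 \int k\,dy=-\frac12\int\omega''H\,dy=\frac{a(z)h^2}{2u(z)^{1+2\kappa}}\int\omega'''(y)u(y)^{1+2\kappa}\chi\Big(\frac{y-z}h\Big)dy .
\]
As $\omega$ is a multiple of $u^{2-2\kappa}$, the function $\omega'''u^{1+2\kappa}$ is a polynomial of degree at most three. The integral is thus zero.

For the bounds let $T=\partial_z+\partial_y$, which annihilates $\chi((y-z)/h)$. Write $u=u(z)\ge8h$. By \eqref{ab}, on the support,
\[
 |T^i\partial_y^jH|\le C_{ij}\gamma_nu^{2\kappa-1-i}h^{1-j},\qquad |\omega^{(j)}|\le C_ju^{2-2\kappa-j},\qquad |\omega(z)-\omega(y)|\le Chu^{1-2\kappa}.
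\]
Substituting $\partial_z=T-\partial_y$, we get
\begin{align*}
 k={}&\{\omega(z)-\omega(y)\}\partial_y^2H+\omega(z)(T^2H-2T\partial_yH)\\
 &+\tfrac12\omega'(z)TH-\tfrac12\{\omega'(z)+\omega'(y)\}\partial_yH .
\end{align*}
Each term is $O(\gamma_n)$, and each further derivative in $y$ multiplies its bound by at most $C/h$. This proves \eqref{kb}.

\medskip
\noindent{\it Step 5: the perturbation.} Fix a $C^\infty$ density $\phi_0$ supported in $(1,2)$. Let $\Delta=\Delta_1+\Delta_2+\Delta_3$, where
\begin{gather*}
 \Delta_1(z,y)=\int_{-\infty}^yk(z,t)\,dt,\qquad
 \Delta_2(y)=\zeta\Big(2+\frac{u(y)}h\Big)\int_0^y\{\beta\delta-S(t)\}\,dt,\\
 \Delta_3(z,y)=-\phi_0(y)\int\Delta_1(z,t)\,dt .
\end{gather*}
By \eqref{kb}, $\Delta_1$ is supported in $|y-z|\le h$ and $|\partial_y^j\Delta_1|\le C_j\gamma_nh^{1-j}$. Hence $|\partial_y^j\Delta_3|\le C_j\gamma_nh^2$.

The cutoff in $\Delta_2$ equals $1$ for $|y|\le1$ and $0$ where $u\le-h$. Where $u\ge-h$, the bound $\delta\le C\gamma_n$ gives $|\beta\delta-S|\le Ce_n(|u|+h)^{\kappa-3}$. Therefore $|\Delta_2|\le Ce_n(|u|+h)^{\kappa-2}$. It follows that $\int\Delta_2^2\le Ce_n^2v_h$ and, using the bounds on $S$, that $|\Delta_2^{(j)}|\le C_j\gamma_nh^{1-j}$. Also $\Delta_2$ is odd.

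Altogether, $\Delta$ vanishes for $|y|\ge2$, $\int\Delta\,dy=0$, and
\begin{equation}\label{db}
 |\partial_y^j\Delta|\le C_j\eta h^{s-j},\qquad \int\Delta^2dy\le C(\gamma_n^2h^3+e_n^2v_h)\le\frac{C\eta^2}n .
\end{equation}

\medskip
\noindent{\it Step 6: the alternative.} Let $P_*$ be the model in which $\theta_0=0$ and $Y$ has conditional density
\[
 f_*(y|x)=g_0(y+\delta-z)+\Delta(z,y),\qquad z=\mu(x).
\]
The first term is the conditional density under $P_{-\delta}$, and it is at least $g_0(5)>0$ on $|y|\le2$. By \eqref{db}, $f_*$ is a density, and the chi-square divergence of $P_*$ from $P_{-\delta}$ is at most $C\eta^2/n$. This also bounds the squared Hellinger distance. The two values of $\theta_0$ differ by $\delta\asymp\eta r_n$. It remains to check that $P_*\in\cP$.

The error density is $g(t|x)=g_0(t+\delta)+\Delta(z,t+z)$. Interpolating between $j=\lceil s\rceil-1$ and $j=\lceil s\rceil$ in \eqref{db} gives $\|\Delta(z,\cdot)\|_{C^s}\le C$, so C2 holds. On $[-4,4]$ we have $g''\le-\beta+Ch^{s-2}\le-\beta/2$, and for $|t|\ge3$ the perturbation vanishes. Finally, for $|y|\le1$,
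\[
 \partial_yf_*(y|x)=-\beta(y-z)-S(y)+k(z,y).
\]
At $y=z$ this is zero by \eqref{ka}, so (i) holds. For every $\lambda\ge-1$, again by \eqref{ka},
\[
 \dot Q_\lambda(0)=-\beta E[\mu(X_\lambda)-\mu(X)]-\int S\rho+E\,k(\mu(X),\mu(X_\lambda))=0 .
\]
This is (ii). Hence $P_*\in\cP$, and Step 2 completes the proof.
\end{proof}

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ayub, K., Song, W., Shi, J., 2022. Extrapolation estimation in parametric regression models with measurement error. Comput. Statist. Data Anal. 172.

Bogachev, V.I., Kosov, E.D., Zelenov, G.I., 2018. Fractional smoothness of distributions of polynomials and a fractional analog of the Hardy--Landau--Littlewood inequality. Trans. Amer. Math. Soc. 370, 4401--4432.

Carbery, A., Wright, J., 2001. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. Math. Res. Lett. 8, 233--248.

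Carroll, R.J., K\"uchenhoff, H., Lombard, F., Stefanski, L.A., 1996. Asymptotics for the SIMEX estimator in nonlinear measurement error models. J. Amer. Statist. Assoc. 91, 242--250.

Carroll, R.J., Maca, J.D., Ruppert, D., 1999. Nonparametric regression in the presence of measurement error. Biometrika 86, 541--554.

Cook, J.R., Stefanski, L.A., 1994. Simulation-extrapolation estimation in parametric measurement error models. J. Amer. Statist. Assoc. 89, 1314--1328.

Frees, E.W., 1994. Estimating densities of functions of observations. J. Amer. Statist. Assoc. 89, 517--525.

Kemp, G.C.R., Santos Silva, J.M.C., 2012. Regression towards the mode. J. Econometrics 170, 92--101.

Lee, M.-J., 1989. Mode regression. J. Econometrics 42, 337--349.

Li, X., Huang, X., 2019. Linear mode regression with covariate measurement error. Canad. J. Statist. 47, 262--280.

Liu, Q., Huang, X., 2022. Parametric modal regression with error in covariates. arXiv:2212.01699.

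Parzen, E., 1962. On estimation of a probability density function and mode. Ann. Math. Statist. 33, 1065--1076.

Politis, D.N., Romano, J.P., 1999. Multivariate density estimation with general flat-top kernels of infinite order. J. Multivariate Anal. 68, 1--25.

Romano, J.P., 1988. On weak convergence and optimality of kernel density estimates of the mode. Ann. Statist. 16, 629--647.

Schick, A., Wefelmeyer, W., 2009. Non-standard behavior of density estimators for sums of squared observations. Statist. Decisions 27, 55--73.

Schick, A., Wefelmeyer, W., 2013. Uniform convergence of convolution estimators for the response density in nonparametric regression. Bernoulli 19, 2250--2276.

Shi, J., Zhang, Y., Yu, P., Song, W., 2019. SIMEX estimation in parametric modal regression with measurement error. arXiv:1909.12331.

Song, W., Ayub, K., Shi, J., 2021. Extrapolation estimation for nonparametric regression with measurement error. arXiv:2107.12586.

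Tsybakov, A.B., 2009. Introduction to Nonparametric Estimation. Springer, New York.

Yao, W., Li, L., 2014. A new regression model: modal linear regression. Scand. J. Stat. 41, 656--671.

Zhou, H., Huang, X., 2016. Nonparametric modal regression in the presence of measurement error. Electron. J. Stat. 10, 3579--3620.

\endgroup
\end{document}
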